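# Welfare guarantees for Pareto optimal exchange with bounded exchange cycles

Claude

*Autonomous unpublished manuscript*

**Keywords:** Kidney exchange, Housing markets, Pareto optimality, Social welfare, Hardness of approximation

## Abstract

In a housing market with strict preferences and at most $L$ agents per exchange cycle, an individually rational allocation that is Pareto optimal subject to the bound can be found in polynomial time. We ask how much welfare such an algorithm can guarantee, where welfare is a sum of gains consistent with the preferences. Some welfare-maximizing allocation is always Pareto optimal. Nevertheless, if $L$ is part of the input and P ≠ NP, requiring Pareto optimality raises the best polynomial-time approximation ratio from $L$ to $L^2$, both up to a factor $L^{\varepsilon}$. The lower bound holds even if a welfare-maximizing allocation is supplied with the input. For every sufficiently large fixed $L$, we prove a weaker lower bound that is still polynomial in $L$.

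## 1. Introduction

We study Shapley–Scarf housing markets [15] in which no exchange cycle may contain more than $L$ agents. Such bounds arise in kidney exchange, where the operations in a cycle are performed together. An allocation that respects the bound is an *$L$-allocation*. It is *$L$-efficient* if no other $L$-allocation Pareto dominates it. Aziz [4] showed that under strict preferences, his Priority Cycles Algorithm (PCA) finds an individually rational and $L$-efficient allocation in polynomial time, even when $L$ is part of the input.

A clearinghouse also cares about welfare, such as the number of transplants, the number of priority patients served, or the total gain in life expectancy. We ask what fraction of the maximum welfare a polynomial-time $L$-efficient algorithm can guarantee.

One might expect $L$-efficiency to cost nothing. A Pareto improvement never lowers any of these objectives, so every allocation has an $L$-efficient counterpart with at least the same welfare. For $L=2$, and for unbounded cycles, weighted matching achieves maximum welfare and $L$-efficiency together.

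We show that for general $L$, requiring $L$-efficiency essentially squares the approximation ratio. A greedy algorithm that ignores $L$-efficiency has ratio $L$, and PCA with suitably chosen starting agents has ratio $L^2$. Our main result is that, unless P = NP, no polynomial-time $L$-efficient algorithm has ratio $L^{2-\varepsilon}$. This holds even if the algorithm is handed an allocation of maximum welfare, so the loss is due to Pareto optimality alone. We also determine the best exponent when welfare is the number of agents who trade. Table 1 collects these bounds.

The tight lower bounds use values of $L$ that grow with the market. For every sufficiently large fixed $L$, we show that a loss of $L^{\gamma}$ is unavoidable unless P = NP, again with an optimal allocation supplied. Here $\gamma>0$ is an absolute constant.

**Table 1.** Approximation ratios under strict preferences, with $L$ part of the input. Each ratio is attained in polynomial time, and no exponent can be lowered by a constant unless P = NP.

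| Gains | Any individually rational $L$-allocation | $L$-efficient | $L$-efficient, compared with a supplied allocation |
|---|---|---|---|
| Unit | $L$ (Propositions 2, 4) | $L$ (Propositions 2, 5) | $L$ (Propositions 2, 5) |
| General | $L$ (Propositions 2, 4) | $L^2$ (Propositions 1, 5) | $L^2$ (Propositions 1, 5) |

## 2. Related work

The closest work is that of Aziz [4], which gives no welfare guarantee for PCA. It also shows that finding an $L$-efficient allocation is NP-hard when ties are allowed, which is why we assume strict preferences.

Without Pareto optimality, maximizing welfare is NP-hard [1] and APX-hard [7,13] for $L\ge 3$. For fixed $L$, local search for set packing gives ratios linear in $L$ [5,7]. Emek and Shpiro [9] study the analogous question with truthfulness in place of Pareto optimality. They obtain ratio $L-1+\varepsilon$ for fixed $L$ and dichotomous preferences.

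In house allocation, a largest Pareto optimal matching can be found in polynomial time [2]. Maximizing a linear objective over Pareto optimal allocations is NP-hard when the objective may conflict with the preferences [6,16]. Our objectives never do. Testing Pareto optimality is coNP-complete in other allocation problems (see e.g., [8]). Such results concern improving a given allocation, whereas our algorithms are free to discard it.

The selector of Lemma 2 adapts an idea used by Guruswami et al. [10] for disjoint paths: paths cross pairwise, crossings encode the edges of a graph, and a length bound keeps each path on its route.

## 3. Model and concepts

There are $n$ agents. Each owns one item and ranks all items strictly. We identify items with their owners. The *exchange digraph* has an arc $(i,j)$ if $i$ prefers the item of $j$ to her own. A directed cycle is *short* if it has at most $L$ agents.

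From now on, *allocation* means an individually rational $L$-allocation. This is a set of vertex-disjoint short cycles, in which each agent receives the item she points to and agents outside the cycles keep their items. An allocation $y$ *dominates* $x$ if no agent prefers $x$ and some agent prefers $y$. An allocation is *$L$-efficient* if no allocation dominates it. This agrees with the definition in [4], because Pareto improvements preserve individual rationality.

Each arc has a rational *gain* $g(i,j)\ge0$, and $g(i,j)\ge g(i,j')$ whenever $i$ prefers $j$ to $j'$. The *welfare* $W$ of a cycle or an allocation is the total gain of its arcs. Under *unit gains*, every arc has gain 1. Under *priority gains*, arcs leaving designated priority agents have gain 1 and all other arcs have gain 0. An algorithm has *ratio* $\rho$ if it always obtains at least a $1/\rho$ fraction of the maximum welfare.

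We write $[d]=\{1,\dots,d\}$. In our constructions, the listed arcs are the only arcs, and rankings that are not specified are arbitrary.

## 4. Computing an $L$-efficient allocation with high welfare

We start with the lower bounds. The first two rest on the following consequence of the hardness of colouring.

**Lemma 1.** *Fix $0<\delta<1/2$ and write $k=\lfloor d^{\delta}\rfloor$. Unless P = NP, no polynomial-time algorithm finds an independent set of size greater than $k$ in every sufficiently large $k$-colourable graph on $d$ vertices.*

**Proof.** For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of a $\nu$-vertex graph within $\nu^{1-\varepsilon}$ [17]. Given such a graph, use the supposed algorithm to remove independent sets until fewer than $\sqrt\nu$ vertices remain. If every call succeeds, each set has more than $\nu^{\delta/2}$ vertices, and we obtain a colouring with at most $2\nu^{1-\delta/2}$ colours. If a call fails, the chromatic number exceeds $\nu^{\delta/2}$, and we use $\nu$ colours. In both cases the ratio is at most $2\nu^{1-\delta/2}$. □

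Next, we encode independent sets by paths. A *labelling* of a graph $G=(V,E)$ is a map $\varphi:V\to[d]$ that gives different labels to distinct vertices at distance at most two.

**Lemma 2.** *Given $G$, a labelling $\varphi$, and integers $\mu\ge1$ and $\ell\ge2\mu d$, one can build an acyclic digraph, called a selector, in time polynomial in $|V|$ and $\ell$. It is the union of paths $P_v$ for $v\in V$, called lines. Line $P_v$ has $\ell$ vertices and runs from "input $v$" to "output $v$". Moreover:*

*(a) Distinct lines $P_u$ and $P_v$ meet if and only if $uv\in E$.*

*(b) A path from input $u$ to output $v$ has at least $\ell-2\mu|\varphi(u)-\varphi(v)|$ vertices.*

*(c) If $\varphi(v)\le\varphi(u)$ and this path is not a line, it has at least $\ell+\mu$ vertices.*

**Proof.** For a vertex $v$ with label $i$, let its line visit the points $(v,h)$ for $h=i+d,\,i+d-1,\dots,i-d$, omitting $h=i$. The line has $2d-1$ arcs. Call the arc from $(v,i+1)$ to $(v,i-1)$ its *jump*. For each edge $uv$, identify $(u,\varphi(v))$ with $(v,\varphi(u))$. Since $\varphi$ is a labelling, each point is identified with at most one other, and (a) follows. No input or output is identified with another point.

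Give $(v,h)$ the *type* $\{\varphi(v),h\}$. Identified points have the same type. Along an arc, neither the minimum nor the maximum of the type increases. The sum of the type falls by two on a jump and by one on any other arc, so the digraph is acyclic.

Consider a path from an input with label $i$ to an output with label $j$. If it uses $t$ jumps, it has $2d+2(i-j)-t$ arcs. The jump of a line with label $h$ leads from type $\{h,h+1\}$ to type $\{h-1,h\}$. By monotonicity, the path can use it only if $j\le h\le i$, and it uses at most one jump for each $h$. There are three cases.

- If $j>i$, the path has $2d-2(j-i)$ arcs.
- If $j<i$, it has at least $2d-1+(i-j)\ge2d$ arcs.
- If $j=i$, it has $2d$ arcs unless it uses a jump with label $i$. If it does, the minimum equals $i$ before the jump and the maximum equals $i$ after it, so every type on the path contains $i$. The types at the two ends of an arc share only the label of its line. Hence all arcs of the path lie on lines with label $i$. These lines are disjoint, so the path is a line.

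Finally, subdivide each arc into $\mu$ arcs, and prefix each line with new vertices until it has $\ell$ vertices. This gives (b) and (c). □

We can now prove the main result. The market has three tiers of cycles, called diagonals, columns and rows, and cycles from different tiers always meet. The diagonals maximize welfare, but a hidden colouring lets the columns dominate them. An algorithm can find only a few disjoint columns, and the same colouring lets the rows dominate those. It can also find only a few disjoint rows, and a row serves very few priority agents.

**Proposition 1.** *Fix $\varepsilon>0$ and let $L$ be part of the input. Unless P = NP, no polynomial-time algorithm returns an $L$-efficient allocation and has ratio $L^{2-\varepsilon}$. This holds for strict preferences and priority gains, even if the input includes an allocation in which every priority agent trades.*

**Proof.** Assume $\varepsilon\le1$ and put $\delta=\varepsilon/9$. Let $G$ be a $k$-colourable graph on $[d]$, where $k=\lfloor d^\delta\rfloor$ and $d$ is large. Label each vertex by itself. Set

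$$s=k^2,\qquad \mu=s+3,\qquad b=2\mu d,\qquad r=2b+kd,\qquad L=2d+4r .$$

Note that $L=O(k^2d)$.

*The agents.* There are three groups.

- The *grid* has a cell $(t,c)$ for each row $t\in[d]$ and column $c\in[d]$. The cell contains agents $p(t,c)$ and $q(t,c)$, with an arc from the first to the second. The priority agents are the $q(t,c)$ with $t\ne c$.
- There are $k$ *row selectors* for $G$ with $\ell=\ell_R=L-d-s$, and $k$ *column selectors* for $G$ with $\ell=\ell_C=L-2d$. All use the parameter $\mu$.
- For each $j\in[d-1]$ there are *return paths* $A_j$ and $B_j$, each with $2r$ agents divided into $r$ consecutive *pairs*. The second agent of each pair also has a *back arc* to the first. The first $b$ pairs and the last $b$ pairs form the two *ends* of the path. The $kd$ middle pairs of $A_j$ are indexed by $(a,c)\in[k]\times[d]$ in lexicographic order.

*The remaining arcs.*

- *Rightward* arcs lead from both $p(t,c)$ and $q(t,c)$ to $p(t,c+1)$. If $c=d$, they lead instead to input $t$ of every row selector. Output $t$ of every row selector points to $p(t,1)$.
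- *Downward* arcs lead from $q(t,c)$ to $p(t+1,c)$. If $t=d$, they lead instead to input $c$ of every column selector. Output $c$ of every column selector points to $p(1,c)$.
- *Diagonal* arcs lead from $q(t,c)$ to $p(t+1,c+1)$ for $t,c<d$, from $q(d,j)$ to the start of $A_j$, and from $q(j,d)$ to the start of $B_j$. The last agent of $A_j$ points to $p(1,j+1)$, and the last agent of $B_j$ points to $p(j+1,1)$.
- *Track* $(a,c)$ starts at output $c$ of column selector $a$, passes through pair $(a,c)$ of $A_1,\dots,A_{d-1}$ in turn, and ends at input $c$ of the same selector. It enters each pair at its first agent and leaves from its second.

*The preferences.* Each $q$-agent ranks rightward arcs first, downward arcs next, and her diagonal arc last. The second agent of a pair ranks her track arc first (if she has one), her back arc next, and her remaining arc last. An output of a column selector prefers her track to the grid.

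*The short cycles.* We claim that these are exactly the following.

1. A *swap* is the 2-cycle of a pair.
2. For $j\in[d-1]$, *diagonal* $j$ passes through both agents of every cell with $c-t\equiv j\pmod d$, and through $A_j$ and $B_{d-j}$.
3. A *column cycle* consists of line $P_c$ of a column selector and all agents of column $c$.
4. A *track cycle* consists of line $P_c$ of column selector $a$ and track $(a,c)$.
5. A *row cycle* consists of line $P_t$ of a row selector, all $p$-agents of row $t$, and any set of at most $s$ of the $q$-agents of that row.

Each of these is short. Conversely, let $C$ be a short cycle other than a swap. The first agent of a pair has only one outgoing arc, so $C$ uses no back arc. Consequently, if $C$ meets an end of a return path, it contains all $2b$ agents of that end.

Suppose first that $C$ meets a selector. Then it contains a path $Q$ from some input $i$ to some output $j$ of that selector. By Lemma 2(b), the number of agents of $Q$ is at least

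$$L-2d-s-2\mu d>L-2b\ge L/2 .$$

So $C$ contains no second such path and meets no end. The rest of $C$ therefore lies entirely in the grid or entirely among the middle pairs.

- If the selector is a row selector, the rest of $C$ runs from cell $(j,1)$ to cell $(i,d)$. Grid arcs never decrease a coordinate, so $j\le i$. The rest has at least $d$ agents, so $Q$ has at most $\ell_R+s$ agents.
- If it is column selector $a$, the rest runs from $p(1,j)$ to $q(d,i)$, or from pair $(a,j)$ of $A_1$ to pair $(a,i)$ of $A_{d-1}$. In both cases $j\le i$. The rest contains two agents from every row or two from every path $A_h$, so $Q$ has at most $\ell_C+2$ agents.

Since $\mu=s+3$, Lemma 2(c) shows that $Q$ is a line and $i=j$. By monotonicity, the rest of $C$ stays in one row, column or track. Hence $C$ is of kind 3, 4 or 5.

Now suppose that $C$ meets no selector. The grid is acyclic, and so is the union of the return paths and tracks without back arcs. Thus $C$ alternates between the grid and *excursions*. A $B$-excursion leads from a cell $(j,d)$ to $(j+1,1)$. An $A$-excursion leads from a cell $(d,j)$ to $(1,j'+1)$, where $j'-j\ge0$ is the number of track arcs it uses between return paths. Every excursion has at least $2r$ agents, and more if $j'>j$.

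An $A$-excursion increases the column index, which only a $B$-excursion can decrease. The symmetric statement holds for the row index, so both kinds of excursion occur. The row index therefore climbs from $1$ to $d$ in steps of at most one. Each row is left from a $q$-agent, who is reached only from the $p$-agent of her cell. So $C$ has at least $2d$ grid agents.

As $L=2d+4r$, the cycle has exactly one cell in each row, one excursion of each kind, and $j'=j$. Within these $d$ cells, the column index also climbs from $1$ to $d$ in steps of at most one. Every move between cells thus raises both indices by one modulo $d$, and $C$ is a diagonal. This proves the claim.

The $d-1$ diagonals are disjoint and contain all $d(d-1)$ priority agents. They form the allocation that we supply. Observe that every diagonal meets every column, track and row cycle, and that every row cycle meets every column cycle.

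*The $L$-efficient allocations.* Let $x$ be an $L$-efficient allocation that uses at most $k$ lines of each selector. Then $x$ has at most $s$ row cycles and at most $s$ column cycles. We show that $W(x)\le s^2$. Fix a proper colouring $f:[d]\to[k]$ of $G$. By Lemma 2(a), lines of the same colour are disjoint within a selector.

Suppose that $x$ contains a diagonal. Then it consists of diagonals and swaps. Let $y$ consist of all swaps and, for each $c$, the column cycle through column $c$ and column selector $f(c)$. Every $q$-agent prefers $y$. Every $p$-agent or first agent of a pair who trades in $x$ receives the same item in $y$. Every second agent of a pair is at least as well off in $y$. So $y$ dominates $x$, a contradiction.

Suppose next that $x$ contains a column cycle. Then it consists of column cycles, track cycles and swaps. Let $X$ be the set of columns it uses, so that $|X|\le s$. Let $y$ consist of:

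- the track cycle of every line used in $x$;
- the swap of every pair outside these track cycles;
- for each $t\in[d]$, the row cycle through row $t$ and row selector $f(t)$ that contains $q(t,c)$ exactly for $c\in X$.

These cycles are short and disjoint, and they contain every agent who trades in $x$. Among those agents, only three changes of item occur. A $q$-agent moves from a downward arc to a rightward arc, an output moves from the grid to her track, or the second agent of a pair moves from her back arc to a track. All three are improvements, and the first does occur. So $y$ dominates $x$, again a contradiction.

Hence priority agents trade in $x$ only through row cycles, and $W(x)\le s^2=k^4$.

*The reduction.* An $L$-efficient algorithm with ratio $L^{2-\varepsilon}$ obtains welfare at least

$$\frac{d(d-1)}{L^{2-\varepsilon}}=\Omega\!\left(\frac{d^{\varepsilon}}{k^4}\right).$$

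For large $d$ this exceeds $k^4$, since $k^8\le d^{8\varepsilon/9}$. The output therefore uses more than $k$ disjoint lines of one selector. By Lemma 2(a), they give an independent set of size greater than $k$ in $G$. Lemma 1 completes the proof. □

Our other lower bounds need only two tiers. A *ladder market* is built from a graph $G$ on $[m]$, a labelling $\varphi:[m]\to[d]$, and integers $k,H,w,J,L$ with $L\ge\max\{Hw+2d,\,4d\}$.

It has a cell $(t,c)$ for each layer $t\in[H]$ and column $c\in[m]$. A cell is a path of $w$ agents, and the cells of a column are joined from top to bottom into one path. There are $k$ selectors with $\mu=1$ and $\ell=L-Hw$. The bottom of column $c$ points to input $c$ of each selector, and output $c$ points to the top of column $c$. There are also $J$ *spare paths* of $\ell$ agents. Each is entered from the bottom of every column and leads to the top of every column.

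Finally, there is a family of disjoint *rings*. A ring is a cyclic sequence of cells in one layer, with at most $L$ agents in total. The last agent of each of its cells points to the first agent of the next cell and ranks this arc last. We require $2|\varphi(c)-\varphi(c')|<w$ for the columns $c,c'$ of consecutive cells.

**Lemma 3.** *The short cycles of a ladder market are the rings and the column cycles, where a column cycle is a column $c$ closed by a line $P_c$ or by a spare path. If an allocation contains a ring and its column cycles extend to a set of $m$ disjoint column cycles, then it is not $L$-efficient.*

**Proof.** A cycle that avoids the selectors and spare paths stays in one layer, so it is a ring. Any other cycle splits into rounds. A round is a descent through all layers followed by a passage through a selector or spare path. By Lemma 2(b), a round has more than $L-2d\ge L/2$ agents, so a short cycle has only one round.

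If the descent uses $h\ge1$ ring arcs, it has $(H+h)w$ agents. The passage then has more than $\ell-hw$ agents by Lemma 2(b), and the cycle is not short. So $h=0$, and Lemma 2(c) shows that the cycle is a column cycle.

For the second statement, compare the allocation with the $m$ column cycles. The last agent of each cell in one of its rings improves, and every other agent who trades keeps her assigned item. □

**Proposition 2.** *Fix $\varepsilon>0$, let $L$ be part of the input, and assume strict preferences and unit gains. Unless P = NP, neither of the following can be done in polynomial time:*

*(i) given an allocation $z$, find an $L$-efficient allocation with welfare at least $W(z)/L^{1-\varepsilon}$;*

*(ii) find an allocation with at least a $1/L^{1-\varepsilon}$ fraction of the maximum welfare.*

**Proof.** Assume $\varepsilon\le1$. Take $G$ and $k$ as in Lemma 1 with $\delta=\varepsilon/3$, and label each vertex by itself. Build the ladder market with $m=H=d$, $w=5$, $J=0$ and $L=7d$. Each layer is one ring, visiting the columns in the order $1,3,5,\dots,6,4,2$. Let $z$ consist of all rings, so that $W(z)=5d^2$.

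An allocation with a ring has no column cycle, and a $k$-colouring gives $d$ disjoint column cycles. By Lemma 3, an $L$-efficient allocation therefore consists of column cycles. A solution to (i) has at least $5d^2/L^{2-\varepsilon}$ of them, which exceeds $k^2$ for large $d$. It thus uses more than $k$ lines of one selector, and Lemma 1 applies.

For (ii), omit the rings. Every allocation now consists of column cycles, and the maximum welfare is $7d^2$. The same count applies. □

For fixed $L$, one cycle can no longer meet all cycles of another tier, and we use expanders instead. Alon [3] shows that for every fixed even $D\ge4$ and all large $m$, one can construct in polynomial time a $D$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. We call it a *$D$-expander*. It has two standard properties (see [11, Sections 2 and 3]).

- (E1) If no edge joins vertex sets $X$ and $Y$, then $|X||Y|\le9m^2/D$.
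- (E2) If $I_1,\dots,I_t$ each have at most $\beta m$ vertices, then at most a $(\beta+3/\sqrt D)^{t-1}$ fraction of the walks $(v_1,\dots,v_t)$ satisfy $v_i\in I_i$ for all $i$.

The next lemma is a routine amplification by expander walks.

**Lemma 4.** *For every integer $j\ge1$ there are constants $k$ and $\Delta=2^{O(j)}$ with the following property. For $m$-vertex graphs of maximum degree at most $\Delta$, it is NP-hard to distinguish $k$-colourable graphs from graphs with no independent set larger than $2^{-j}m/k$.*

**Proof.** Khot [12] proved that for every sufficiently large constant $K$, it is NP-hard to distinguish bounded-degree graphs that are $K$-colourable from those with no independent set of density $K^{-(\log K)/25}$ (see also [14]). Fix $K$ so that this density is at most $\beta=1/(4K)$, and let $\Delta_0$ be the degree bound. Fix an even $D_0$ with $3/\sqrt{D_0}\le\beta$.

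Given such a graph $G_0$, place a $D_0$-expander on its vertices and put $t=j+1+\lceil\log_2K\rceil$. The vertices of $G$ are the expander walks with $t$ vertices. Two walks are adjacent if, for some $i$, their $i$th vertices are adjacent in $G_0$. The degree of $G$ is at most $t\Delta_0D_0^{t-1}=2^{O(j)}$.

If $G_0$ is $K$-colourable, then $G$ is $k$-colourable with $k=K^t$. In the other case, an independent set of $G$ projects in each coordinate to an independent set of $G_0$. By (E2), its density is at most $(2K)^{-(t-1)}\le2^{-j}/k$. □

**Proposition 3.** *There is a constant $\gamma>0$ such that the following holds for every sufficiently large fixed $L$. Unless P = NP, no polynomial-time algorithm returns an $L$-efficient allocation and has ratio $L^{\gamma}$. This holds for strict preferences and priority gains, even if the input includes an allocation in which every priority agent trades.*

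**Proof.** Take $j$, $k$, $\Delta$ and a graph $G$ on $[m]$ as in Lemma 4, and put $\eta=2^{-j}$. Greedy colouring gives a labelling with $d=\Delta^2+1$. Let $D$ be the least even integer with $D\ge9(\Delta+1)/\eta^2$, and let $\Gamma$ be a $D$-expander on $[m]$. Assign each vertex of $\Gamma$ greedily to one of $D^2$ layers, so that vertices with a common neighbour get different layers.

For any $L\ge2d(D^2+1)$, build the ladder market with $H=D^2$, $w=2d$ and $J=\lfloor\eta m\rfloor$. For each $v\in[m]$ there is a ring in the layer of $v$, passing through the columns adjacent to $v$ in $\Gamma$. The priority agents are the first agents of the ring cells. Each ring and each column contains exactly $D$ of them. We supply the allocation consisting of all rings, which has welfare $mD$.

Suppose that $G$ is $k$-colourable and $x$ is $L$-efficient. Let $X$ and $Y$ index the column cycles and the rings of $x$. No edge of $\Gamma$ joins $X$ and $Y$. We claim that $|Y|\le\eta m$.

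Otherwise (E1) gives $(\Delta+1)|X|\le J$. At least $\Delta|X|$ spare paths are then unused. Use them to close the columns outside $X$ that have a $G$-neighbour in $X$. Close each remaining column $c\notin X$ by line $P_c$ of the selector given by its colour. By Lemma 2(a), these lines avoid each other and the lines of $x$. We have extended the column cycles of $x$ to $m$ disjoint column cycles, contradicting Lemma 3.

If also $W(x)\ge4\eta mD$, then $|X|\ge3\eta m$. At most $\eta m$ columns use spare paths, so some selector carries at least $2\eta m/k$ disjoint lines of $x$. This cannot happen if $G$ has no independent set larger than $\eta m/k$. An $L$-efficient algorithm with ratio $2^{j-2}$ therefore decides the problem of Lemma 4.

Finally, $2d(D^2+1)\le2^{Cj}$ for an absolute constant $C$. Take $j=\lfloor(\log_2L)/C\rfloor$ and $\gamma=1/(2C)$. Then $L^\gamma\le2^{j-2}$ for large $L$. □

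We turn to the upper bounds. Without $L$-efficiency, the usual greedy argument for set packing applies, provided that cycles are chosen by their mean gain.

**Proposition 4.** *With $L$ part of the input, an allocation with at least a $1/L$ fraction of the maximum welfare can be found in polynomial time.*

**Proof.** Repeatedly choose a short cycle $C$ that maximizes $W(C)/|C|$ and delete its agents. To find it, use dynamic programming to compute a closed walk of largest mean gain among those with at most $\min\{L,n\}$ arcs. The walk splits into short cycles, one of which has at least the same mean.

Charge each cycle $O$ of an optimal allocation to the first chosen cycle $C$ that meets it. Since $O$ was still available, $W(O)\le L\,W(C)/|C|$. At most $|C|$ cycles are charged to $C$, so their total welfare is at most $L\,W(C)$. □

Algorithm 1 is PCA [4] with one change: each cycle starts from an agent with the largest attainable gain.

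---

**Algorithm 1** PCA with starting agents chosen by gain

**Input:** a market with strict preferences, gains $g$, and a bound $L$.

1. If the remaining digraph has no short cycle, stop.
2. Among the arcs on its short cycles, take one of largest gain. Let $i_1$ be its tail and set $P\leftarrow(i_1)$.
3. Give the last agent of $P$ her most preferred item $j$ such that $P$, followed by the arc to $j$, lies on a short cycle of the remaining digraph.
4. If $j\ne i_1$, append $j$ to $P$ and go to Step 3.
5. Delete the agents of $P$ and go to Step 1.

---

**Proposition 5.** *For strict preferences and $L$ part of the input, Algorithm 1 runs in polynomial time and returns an $L$-efficient allocation. Its ratio is $L^2$ for general gains and $L$ for unit gains.*

**Proof.** In Step 3, an out-neighbour $j\notin P$ is available exactly when it has a path to $i_1$ with at most $L-|P|$ arcs that avoids the other agents of $P$. Breadth-first search decides this, and it also identifies the arcs in Step 2.

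The proof of $L$-efficiency follows [4]. Suppose that $y$ dominates the output $x$. If $y$ contains all cycles of $x$, then $y=x$, since no short cycle remains at the end. Otherwise, consider the first agent served in Step 3 whose item differs in $y$. All earlier choices occur in $y$, so her item in $y$ was available to her. She therefore strictly prefers $x$, a contradiction.

For the ratio, charge optimal cycles as in Proposition 4. Let $g^*$ be the gain selected in Step 2 when a cycle $C$ is started. Agent $i_1$ receives an item at least as good as the head of the selected arc, so $W(C)\ge g^*$. Each cycle charged to $C$ was still available, so it has welfare at most $Lg^*$. At most $|C|\le L$ cycles are charged, with total welfare at most $L^2\,W(C)$. Under unit gains, the total is at most $L|C|=L\,W(C)$. □

**Remark 1.** The ratio in Proposition 1 does not depend on ties among the gains. Add $h/n^2$ to the gain of each agent's $h$th worst arc. The gains now represent the rankings of acceptable items exactly, so *every* welfare-maximizing allocation is $L$-efficient. No allocation changes its welfare by as much as 1. The proof therefore goes through with $k^4+1$ in place of $k^4$, and the supplied allocation is within an additive 1 of the maximum.

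**Remark 2.** The separation between $L$ and $L^2$ is proved only when $L$ is part of the input. For large fixed $L$, Propositions 3 and 5 place the best ratio of a polynomial-time $L$-efficient algorithm between $L^\gamma$ and $L^2$, assuming P ≠ NP. We do not know whether ratio $O(L)$ is attainable in that case.
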